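# Asymptotically Optimal SVR-based Observers for Unknown High-Dimensional Systems: Structure and Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the state of an unknown system can be estimated from finitely many state-labelled roll-outs and a stream of noisy outputs. The dynamics have a Gaussian prior, the noises are isotropic Gaussian, and the state dimension $n$ is large. Under norm bounds, we show that a linear observer is asymptotically Bayes optimal among all observers, including nonlinear and adaptive ones. It is the Kalman filter of the Support Vector Regression (SVR) model, with a colored process noise computed from the SVR error covariance.

At any fixed time, its mean square error per coordinate is within $O(1/n)$ of the optimum. This holds for stable and unstable linear plants, and for nonlinear plants with a polynomial kernel prior and $O(n)$ samples. For linear plants satisfying a small-gain condition, the gap at time $k$ is $O(k/n)$ until $k$ reaches a constant multiple of $n$, and we identify the optimal error for $1\ll k\ll n$. This horizon is sharp. With order $n$ well-conditioned sensors, inputs and samples, every linear observer has a gap of order at least $k/n$.

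## 1. Introduction

An observer needs a model, and a model estimated from few data passes its error on to the state estimate. Finite-sample theory bounds the identification error and then bounds its effect on a chosen controller or filter [2,3].

Ding et al. [1] brought the bias-variance trade-off into this procedure. They estimate the dynamics from multiple roll-outs by quadratic-loss SVR with a parameter $\gamma$. They then select a Luenberger gain and bound the mean square observation error. They leave open tighter bounds and the extension to nonlinear kernels. Behind these lies a more basic question: *given the roll-outs, what is the best observer, and what is its error?*

Upper bounds for one design cannot answer this question. The best observer is a conditional mean over both the state and the dynamics, and it keeps learning the dynamics from the outputs. Online methods do approach the Kalman predictor of the outputs when time grows at fixed dimension [4,5], and [6] studies online state estimation. Decision-theoretic lower bounds for data-driven control are given in [7]. These works do not identify the best observer when the number of samples is comparable to the dimension. In that regime the model error is as large as the process noise.

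**Table 1.** Comparison with earlier results.

| Work | Regime | Benchmark | Result |
|---|---|---|---|
| [1], [3] | many offline samples | filter that knows the model | error bounds for specific designs |
| [4], [5] | long online run | filter that knows the model | polylogarithmic output regret |
| This work | large $n$, time $k\ll n$, Gaussian prior | every observer with the same data | optimal error and an observer attaining it |

There are three difficulties: 1) the model error is fixed over time and multiplies the state, so the trajectory is not Gaussian; 2) a lower bound must cover every way of learning online; 3) the effect of such learning must be controlled over a number of steps that grows with $n$.

We make three contributions, all under a Gaussian prior and the norm bounds of Assumption 1.

- We construct a linear observer whose error per coordinate is within $O(1/n)$ of the optimum at every fixed time. No stability is needed. With $O(n)$ samples, the result also covers nonlinear plants drawn from a polynomial kernel prior (Theorem 1).
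- For linear plants satisfying the small-gain Assumption 2, we bound the gap by $O(k/n)$ for times $k$ up to a constant multiple of $n$. With order $n$ well-conditioned sensors, inputs and samples, every linear observer has a gap of at least this order (Theorem 2 and Corollary 1).
- Under Assumption 2, we identify the optimal error for $1\ll k\ll n$ through an explicit noise spectrum (Theorem 3). An example shows that the Kalman filter of the estimated model can be worse by an unbounded factor, whatever white noise level it assumes.

Several ingredients have a history. Covering model error by fictitious process noise is classical [8]. Gaussian process filters add the predictive variance as noise [9], and the temporal correlation of that error is discussed in [10]. Replacing random couplings by self-consistent colored noise is the idea of dynamic mean-field theory [11]. Its rigorous versions also average over the couplings first [12,13]. Our spectrum (18) is a discrete-time, closed-loop counterpart of a formula derived diagrammatically in [14]. The linearization of inner-product kernels goes back to [15], and relative entropy is linked to mismatched estimation in [16]. To our knowledge, the optimality among all observers and its sharp horizon are new. We use none of the bounds of [1].

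Section 2 states the problem and Section 3 describes the SVR error along a trajectory. Sections 4 and 5 give the main results. Section 6 contains an example and Section 7 concludes. Proofs are in the appendices.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. For a random scalar, vector or matrix, $\|\cdot\|_q$ is the $L^q$ norm of its absolute value, Euclidean norm or spectral norm. Scalar functions act entrywise. The constant $c$ may change from line to line. It depends only on $M,\lambda,g,\sigma_w,\sigma_v,\sigma_u$, introduced below. The constant $c_k$ depends only on $k,M,g,\sigma_w,\sigma_v,\sigma_u$.

## 2. Problem Setup

Consider

$$x_{k+1}=f(z_k)+w_k,\qquad y_k=Cx_k+v_k,\qquad z_k=\begin{bmatrix}x_k\\u_k\end{bmatrix},\tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The noises $w_k\sim\mathcal N(0,\sigma_w^2I)$ and $v_k\sim\mathcal N(0,\sigma_v^2I)$ are independent and white, with known positive variances. The matrix $C$ is known and $f$ is unknown.

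The prior on $f$ is centered at an arbitrary known matrix $\Theta_0$. The components of $f(z)-\Theta_0z$ are independent centered Gaussian processes with covariance $g(z^\top z'/n)$, where

$$g(t)=g_1t+h(t),\qquad g_1>0.$$

Here $h$ is a polynomial with nonnegative coefficients and no terms of degree below two.

We call the plant *linear* if $h=0$. Then $f(z)=\Theta z$ with $\Theta=[A,B]$, and the entries of $\Theta-\Theta_0$ are independent $\mathcal N(0,g_1/n)$ variables.

### 2.1 Data Collection

As in [1], states and inputs are recorded on $N$ roll-outs of length $T_0$. This gives $N_0=NT_0\ge0$ transitions. Initial states and inputs may be chosen by any rule that uses only earlier records and independent randomness. Let $Z$ have the recorded regressors $z$ as columns. Let $Y$ have the corresponding vectors $x^+-\Theta_0z$ as columns, where $x^+$ is the next state.

All probabilities below are conditional on these data, unless stated otherwise.

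### 2.2 SVR Procedure

As a function of $f$, the likelihood is that of a regression with fixed design $Z$. Put $R=\sigma_w^2I+g(Z^\top Z/n)$. By Gaussian process regression [18], the components of $f$ remain independent, with mean and covariance

$$\begin{aligned}\tilde f(z)&=\Theta_0z+YR^{-1}g(Z^\top z/n),\\ \mathcal K(z,z')&=g(z^\top z'/n)-g(Z^\top z/n)^\top R^{-1}g(Z^\top z'/n).\end{aligned}\tag{2}$$

The mean $\tilde f$ is the quadratic-loss kernel SVR estimate. We use the two matrices

$$\tilde\Theta=[\tilde A,\tilde B]=\Theta_0+\frac{g_1}{n}YR^{-1}Z^\top,\qquad V=\frac{g_1}{n}I-\frac{g_1^2}{n^2}ZR^{-1}Z^\top.\tag{3}$$

Since $R\succeq\sigma_w^2I+g_1Z^\top Z/n$, we have $0\preceq V\preceq g_1I/n$. For a linear plant, $\tilde f(z)=\tilde\Theta z$ and $\mathcal K(z,z')=z^\top Vz'$, with

$$\tilde\Theta=\Theta_0+YZ^\top(ZZ^\top+\gamma I)^{-1},\qquad V=\sigma_w^2(ZZ^\top+\gamma I)^{-1},\qquad \gamma=\frac{n\sigma_w^2}{g_1}.\tag{4}$$

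When $\Theta_0=0$, this is the estimator of [1] with a specific value of $\gamma$.

### 2.3 Observer Synthesis

The plant is restarted at $x_0=0$, and only its inputs and outputs are now available. The input is

$$u_k=\sum_{t=0}^kF_ty_{k-t}+\eta_k,\tag{5}$$

where $\eta_k\sim\mathcal N(0,\sigma_u^2I)$ is independent white noise and $\sigma_u>0$. The matrices $F_t$ are known and may depend on the data. Open-loop operation corresponds to $F_t=0$, and $m=0$ is allowed. Write $\nu_k=(v_k/\sigma_v,\eta_k/\sigma_u)$, a standard Gaussian vector.

An *observer* is any measurable function $\hat x_{k+1}$ of the data and of $\mathcal Y_k=\sigma(y_j,u_j:j\le k)$. Its error and the optimal error are

$$J_k(\hat x)=\frac1n\mathbb E|x_{k+1}-\hat x_{k+1}|^2,\qquad J_k^*=\inf_{\hat x}J_k(\hat x).\tag{6}$$

The expectation is over the posterior of $f$ and the new noises. The infimum is attained by $\mathbb E[x_{k+1}\mid\mathcal Y_k]$.

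**Assumption 1.** For some $M\ge1$, we have $m,p\le Mn$, $\|\tilde\Theta\|,\|C\|\le M$ and $\|F_t\|\le M^{t+1}$. If $h\ne0$, we also have $N_0\le Mn$ and $\|Z\|,\|Y\|\le M\sqrt n$.

These conditions can be checked on the data. For linear plants they place no restriction on the number of samples.

## 3. SVR Estimation Error along a Trajectory

Define the residuals

$$\zeta_j=x_{j+1}-\tilde f(z_j),\qquad \xi_j=x_{j+1}-\tilde\Theta z_j,\qquad r_j=\xi_j-\zeta_j.$$

For a linear plant, $r_j=0$. Let $S$ be the random matrix

$$S_{ij}=\sigma_w^2\delta_{ij}+\mathcal K(z_i,z_j),\qquad 0\le i,j\le k,\tag{7}$$

and let $S=\ell\ell^\top$ be its lower triangular Cholesky factorization.

**Lemma 1.** There are independent $\mathcal N(0,I_n)$ vectors $\epsilon_0,\epsilon_1,\dots$, independent of the sequence $\nu$, such that

$$[\zeta_0,\dots,\zeta_k]=\mathsf E\,\ell^\top,\qquad \mathsf E=[\epsilon_0,\dots,\epsilon_k].\tag{8}$$

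*Proof.* See Appendix A.

Thus the trajectory fails to be Gaussian only because $S$ is random and $r_j$ may be nonzero. We define a Gaussian *surrogate law* $\bar{\mathbb P}$ by removing both effects. Under $\bar{\mathbb P}$, the output and input equations are unchanged, and

$$x_{j+1}=\tilde\Theta z_j+\xi_j,\qquad \bar{\mathbb E}\,\xi_i\xi_j^\top=\bar S_{ij}I_n.\tag{9}$$

Here $\xi$ is centered Gaussian and independent of $\nu$, and

$$\bar S_{ij}=\sigma_w^2\delta_{ij}+\bar{\mathbb E}[z_i^\top Vz_j]+h\big(\bar{\mathbb E}[z_i^\top z_j]/n\big).\tag{10}$$

Equation (10) is an explicit recursion, because $z_0,\dots,z_k$ involve only $\xi_0,\dots,\xi_{k-1}$. The Schur product theorem gives $\bar S\succeq\sigma_w^2I$.

Let $\mathcal F_k=\sigma(x_j,\nu_j:j\le k)$. Let $d_k$ be the expectation, under the true law, of the relative entropy of the true conditional law of $x_{k+1}$ given $\mathcal F_k$ with respect to the surrogate one.

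**Lemma 2.** With $S$ and $\bar S$ indexed by $0,\dots,k$,

$$d_k\le c\,\mathbb E\Big[(1+\|S\|+\|\bar S\|)^2(n+\|\mathsf E\|^2)\|S-\bar S\|^2\Big]+c\|\bar S\|\sum_{j\le k}\mathbb E|r_j|^2.\tag{11}$$

*Proof.* See Appendix A.

## 4. Results on Optimal Observer Design

Our observer is the Kalman predictor of the surrogate:

$$\hat x^\circ_{k+1}=\bar{\mathbb E}[x_{k+1}\mid\mathcal Y_k].$$

To write it explicitly, let $D$ be the $(k+1)\times(k+1)$ shift matrix, with ones on the first subdiagonal. Set

$$\Gamma=I-D\otimes\tilde A,\qquad \mathbf C=\operatorname{diag}(C,\dots,C,0),\qquad \mathbf S=\bar S\otimes I_n.$$

Stack the signals as $\mathbf x=(x_1,\dots,x_{k+1})$, $\boldsymbol\xi=(\xi_0,\dots,\xi_k)$ and $\mathbf b=(\tilde Bu_0,\dots,\tilde Bu_k)$. Similarly, put $\mathbf y=(y_1,\dots,y_k,0)$ and $\mathbf v=(v_1,\dots,v_k,0)$. Then $\Gamma\mathbf x=\mathbf b+\boldsymbol\xi$ and $\mathbf y=\mathbf C\mathbf x+\mathbf v$.

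The map from $(\xi,v,\eta)$ to $(x,y,u)$ is triangular with unit Jacobian, and $\eta$ is a function of $(y,u)$. Hence, under $\bar{\mathbb P}$ and given $\mathcal Y_k$, the vector $\mathbf x$ is Gaussian with precision and mean

$$\Lambda=\Gamma^\top\mathbf S^{-1}\Gamma+\sigma_v^{-2}\mathbf C^\top\mathbf C,\qquad \hat{\mathbf x}=\Lambda^{-1}\big(\Gamma^\top\mathbf S^{-1}\mathbf b+\sigma_v^{-2}\mathbf C^\top\mathbf y\big).\tag{12}$$

The observer $\hat x^\circ_{k+1}$ is the last block of $\hat{\mathbf x}$. Computing it takes a number of operations polynomial in $n,N_0,k$. Under either law, its error $e_{k+1}=x_{k+1}-\hat x^\circ_{k+1}$ is the last block of

$$\Lambda^{-1}\big(\Gamma^\top\mathbf S^{-1}\boldsymbol\xi-\sigma_v^{-2}\mathbf C^\top\mathbf v\big).\tag{13}$$

Let $\bar J_k=\bar{\mathbb E}|e_{k+1}|^2/n$. This is $1/n$ times the trace of the last diagonal block of $\Lambda^{-1}$, so it is computable from the data.

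We also measure how much a competitor can gain when only its wins are counted:

$$\mathcal R_k=\sup_{\hat x}\frac1n\mathbb E\Big[\big(|e_{k+1}|^2-|x_{k+1}-\hat x_{k+1}|^2\big)_+\Big]\ \ge\ J_k(\hat x^\circ)-J_k^*.\tag{14}$$

**Theorem 1.** Under Assumption 1, for every $k$,

$$\mathcal R_k\le\frac{c_k}{n},\qquad \mathbb E\left|\frac{|e_{k+1}|^2}{n}-\bar J_k\right|\le\frac{c_k}{\sqrt n}.$$

In particular, $0\le J_k(\hat x^\circ)-J_k^*\le c_k/n$ and $|J_k^*-\bar J_k|\le c_k/\sqrt n$.

*Proof.* See Appendices B and C.

**Remark 1.** By (14), any observer beats $\hat x^\circ$ by $\varepsilon$ per coordinate with probability at most $\mathcal R_k/\varepsilon$. A competitor therefore cannot gain on a substantial set of plants by giving up the others.

**Remark 2.** Theorem 1 separates the roles of bias and variance. The shrinkage is the one that makes SVR the posterior mean, and the remaining variance enters the filter as noise through (10). For a nonlinear plant with $O(n)$ samples, the observer needs only the linear part $\tilde\Theta$ of the estimate. The kernel term $h$ enters through $R$ and through the noise covariance.

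## 5. Results on Long-Horizon Observer Analysis

In this section the plant is linear. By linearity of the nominal loop,

$$z_k=\sum_{t\ge1}H_t\xi_{k-t}+\sum_{t\ge0}H'_t\nu_{k-t},\tag{15}$$

where signals vanish at negative times. The matrices $H_t,H'_t$ are the impulse responses determined by $\tilde\Theta$, $C$ and (5). Write $H(\omega)=\sum_tH_t\mathrm e^{-\mathrm it\omega}$, and define $H'(\omega)$ in the same way.

**Assumption 2.** The plant is linear. For some $\lambda<1$, we have $\|H_t\|,\|H'_t\|\le M\lambda^t$ for all $t$, and

$$\kappa:=\max_\omega\|V^{1/2}H(\omega)\|_F\le\lambda.\tag{16}$$

The matrix $\tilde A$ may be unstable if the feedback (5) stabilizes it. Given the decay of the responses, (16) holds once the smallest eigenvalue of $ZZ^\top$ exceeds a sufficiently large constant times $n$. It can also hold with fewer samples than states. For instance, in open loop $\kappa\le\sqrt{g_1}/(1-\|\tilde A\|)$ whenever $\|\tilde A\|<1$.

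Let $V_{uu}$ be the input block of $V$, and put

$$\tau=n\|V\|\le g_1,\qquad \beta=\frac{\|C\|_F^2}{n}\operatorname{tr}V_{uu}.$$

The next two lemmas are the key estimates.

**Lemma 3.** Under Assumptions 1 and 2, for $0\le k\le n/c$ and $n\ge c$,

$$\|\bar S\|\le c,\qquad \|S\|_{16}\le c,\qquad \|S-\bar S\|_8\le c\tau\sqrt{(k+1)/n}.$$

Consequently $d_k\le c\tau^2(k+1)$.

**Lemma 4.** Under Assumptions 1 and 2, for all $k$, we have $\|\Lambda\|\le c$. The inverse of any trailing principal block submatrix of $\Lambda$ has $(i,j)$ block of norm at most $c\,\mathrm e^{-|i-j|/c}$. Moreover,

$$e_{k+1}=\sum_{j=0}^k(\Phi_j\xi_j+\Phi'_j\nu_j),\qquad \|\Phi_j\|+\|\Phi'_j\|\le c\,\mathrm e^{-(k-j)/c},\tag{17}$$

with deterministic matrices $\Phi_j,\Phi'_j$.

*Proofs.* See Appendix D.

**Theorem 2.** Under Assumptions 1 and 2, the following hold for $1\le k\le n/c$.

(i) We have $J_k(\hat x^\circ)-J_k^*\le c\tau^2k/n$ and $\mathcal R_k\le ck/n$.

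(ii) We have $\mathbb E\big||e_{k+1}|^2/n-\bar J_k\big|\le c\sqrt{k/n}$. The same bound holds for any observer whose error has the form (17), with its own surrogate error in place of $\bar J_k$.

(iii) Every observer that is affine in $(y_j,u_j)_{j\le k}$, with coefficients depending arbitrarily on $k$ and the data, satisfies

$$J_k(\hat x)-J_k^*\ge\frac{\beta^2k}{cn}.$$

*Proof.* See Appendix E.

**Corollary 1.** Suppose in addition that $m\ge n/M$, $\|C\|_F^2\ge n/M$, $N_0\ge n/M$ and $(N_0/M)I\preceq ZZ^\top\preceq MN_0I$. Then, for $1\le k\le n/c$,

$$\frac{nk}{cN_0^2}\le\inf_{\hat x\text{ affine}}J_k(\hat x)-J_k^*\le J_k(\hat x^\circ)-J_k^*\le\frac{c\,nk}{N_0^2}.$$

*Proof.* By (4), all eigenvalues of $V$ are of order $1/N_0$. Thus $\tau$ and $\beta$ are both of order $n/N_0$. ∎

When $N_0$ is proportional to $n$, the gap in Corollary 1 is of order $k/n$. Online learning then brings a vanishing benefit for $k=o(n)$. Once $k$ reaches a small constant multiple of $n$, its benefit is bounded away from zero.

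We next identify the optimal error within this horizon. Define

$$\phi(\omega)=\frac{\sigma_w^2+\|V^{1/2}H'(\omega)\|_F^2}{1-\|V^{1/2}H(\omega)\|_F^2}.\tag{18}$$

Consider the stationary version of (15), in which $\xi$ is Gaussian, independent of $\nu$, and has spectral density $\phi(\omega)I_n$. We normalize spectral densities so that unit white noise has density one. Let $J_\infty$ be the minimum mean square error per coordinate for estimating $x_{k+1}$ from all past inputs and outputs in this model. Finding $J_\infty$ is a standard Wiener–Kalman problem.

**Theorem 3.** Under Assumptions 1 and 2, we have $0\le J_\infty-\bar J_k\le c\,\mathrm e^{-k/c}$ for all $k$. Consequently,

$$|J_k^*-J_\infty|\le c\Big(\sqrt{k/n}+\mathrm e^{-k/c}\Big),\qquad 1\le k\le n/c.$$

*Proof.* See Appendix F.

## 6. Analytical Example

Take $m=0$, $C=I$, $\tilde A=\alpha I$ and $V=s^2I/n$, where $0<\alpha<1$ and $0<s<1-\alpha$. This is the posterior when $N_0=0$, $\Theta_0=\alpha I$ and $g_1=s^2$. Assumption 2 holds, with $\kappa=s/(1-\alpha)$.

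By (18), each coordinate of the stationary surrogate state has spectral density

$$\frac{\sigma_w^2}{|\mathrm e^{\mathrm i\omega}-\alpha|^2-s^2}=\frac{\sigma_w^2\alpha'/\alpha}{|\mathrm e^{\mathrm i\omega}-\alpha'|^2},\qquad \alpha'+\frac1{\alpha'}=\frac{1+\alpha^2-s^2}{\alpha},\quad \alpha'\in(\alpha,1).$$

The optimal observer therefore behaves as if the pole were $\alpha'$, which is larger than the estimate $\alpha$. Its error solves the scalar Riccati equation

$$J_\infty=\frac{\alpha'^2\sigma_v^2J_\infty}{\sigma_v^2+J_\infty}+\frac{\sigma_w^2\alpha'}{\alpha}.$$

In particular, $J_\infty\le\sigma_v^2+\sigma_w^2/\alpha$.

Compare it with a Luenberger observer built on $\tilde A$ with gain $lI$, where $|\alpha-l|<1$. This includes the steady-state Kalman filter of the estimated model for every assumed level of white process noise. Its error obeys $e_{k+1}=(\alpha-l)e_k+\xi_k-lv_k$, which has the form (17).

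Let $n\to\infty$ and then $k\to\infty$. By Theorem 2(ii) and the decomposition in Appendix F, its error converges to its stationary surrogate value. Since $|\mathrm e^{\mathrm i\omega}-\alpha+l|\le2$, that value is at least

$$\frac1{8\pi}\int_{-\pi}^{\pi}\phi(\omega)\,d\omega=\frac{\sigma_w^2}{4}\left(1+\frac{s^2\alpha'}{\alpha(1-\alpha'^2)}\right).$$

As $s\uparrow1-\alpha$, we have $\alpha'\uparrow1$. This lower bound diverges while $J_\infty$ stays bounded. No choice of white noise level can replace the colored noise.

## 7. Conclusion

Under a Gaussian prior and norm bounds, the Kalman filter of the SVR model with the noise (10) is asymptotically optimal among all observers at every fixed time. For linear plants satisfying the small-gain condition, it remains so for $k=o(n)$. Under the conditions of Corollary 1 with $N_0$ proportional to $n$, no linear observer is asymptotically optimal beyond that scale.

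Three questions remain open here:

- The exact optimal error when $k$ is proportional to $n$ or larger. Our results do not describe the limit $k\to\infty$ at fixed $n$.
- Growing horizons for nonlinear plants, and for linear plants that violate Assumption 2.
- Non-Gaussian priors, and guarantees for every plant in a prescribed class.

## References

[1] X. Ding, H. Wang, J. He, C. Chen, X. Guan, SVR-based observer design for unknown linear systems: Complexity and performance, arXiv:2205.07004, 2022.

[2] S. Dean, H. Mania, N. Matni, B. Recht, S. Tu, On the sample complexity of the linear quadratic regulator, Found. Comput. Math. 20 (2020).

[3] A. Tsiamis, N. Matni, G. Pappas, Sample complexity of Kalman filtering for unknown systems, Learning for Dynamics and Control, 2020.

[4] A. Tsiamis, G. Pappas, Online learning of the Kalman filter with logarithmic regret, arXiv:2002.05141, 2020.

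[5] J. Qian, Y. Zheng, Model-free online learning for the Kalman filter: Forgetting factor and logarithmic regret, arXiv:2505.08982, 2025.

[6] L. Ye, A. Zhang, M. Chi, B. Du, J. Hu, Online learning of Kalman filtering: From output to state estimation, arXiv:2603.27159, 2026.

[7] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, H. Hjalmarsson, Fundamental limitations of data-driven control: A statistical decision perspective, arXiv:2608.01098, 2026.

[8] A. H. Jazwinski, Stochastic Processes and Filtering Theory, Academic Press, 1970.

[9] J. Ko, D. Fox, GP-BayesFilters: Bayesian filtering using Gaussian process prediction and observation models, Autonomous Robots 27 (2009).

[10] L. Hewing, E. Arcari, L. Fröhlich, M. Zeilinger, On simulation and trajectory prediction with Gaussian process dynamics, Learning for Dynamics and Control, 2020.

[11] H. Sompolinsky, A. Crisanti, H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. 61 (1988).

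[12] G. Ben Arous, A. Guionnet, Large deviations for Langevin spin glass dynamics, Probab. Theory Relat. Fields 102 (1995).

[13] O. Moynot, M. Samuelides, Large deviations and mean-field theory for asymmetric random recurrent neural networks, Probab. Theory Relat. Fields 123 (2002).

[14] Y. Ahmadian, F. Fumarola, K. D. Miller, Properties of networks with partially structured and partially random connectivity, Phys. Rev. E 91 (2015) 012820.

[15] N. El Karoui, The spectrum of kernel random matrices, Ann. Statist. 38 (2010).

[16] S. Verdú, Mismatched estimation and relative entropy, IEEE Trans. Inf. Theory 56 (2010).

[17] J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Commun. Math. Phys. 34 (1973).

[18] C. E. Rasmussen, C. K. I. Williams, Gaussian Processes for Machine Learning, MIT Press, 2006.

[19] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

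[20] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Condition on the whole sequence $\nu$, which is independent of $(f,w)$. Each $z_j$ is then a function of $x_0,\dots,x_j$. The likelihood of $x_1,\dots,x_k$ is proportional to

$$\prod_{j<k}\exp\big(-|x_{j+1}-f(z_j)|^2/(2\sigma_w^2)\big),$$

as in a regression with fixed design. Gaussian conditioning gives

$$\zeta_k\mid(x_0,\dots,x_k,\nu)\sim\mathcal N\Big(\sum_{j<k}a_j\zeta_j,\ sI_n\Big).\tag{A.1}$$

Here $b=(-a,1)$ minimizes $b^\top Sb$ among vectors with last entry one, and $s$ is the minimum. Both are $\mathcal F_k$-measurable.

The last row of $\ell^{-1}$ is $b^\top/\sqrt s$. Put $\epsilon_k=\sum_{j\le k}b_j\zeta_j/\sqrt s$. By (A.1), this vector is standard Gaussian given $\nu$ and $\epsilon_0,\dots,\epsilon_{k-1}$. This proves (8). ∎

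**Lemma 2.** Define $\bar a,\bar b,\bar s$ from $\bar S$ in the same way. Under $\bar{\mathbb P}$, formula (A.1) holds with $\xi,\bar a,\bar s$ in place of $\zeta,a,s$. The two conditional means of $x_{k+1}$ therefore differ by

$$\mu=\sum_{j<k}(a_j-\bar a_j)\zeta_j+\sum_{j\le k}\bar b_jr_j.$$

We have $s,\bar s\ge\sigma_w^2$, and $t-1-\log t\le(t-1)^2/t$ for $t>0$. The Gaussian relative entropy thus satisfies

$$\frac{|\mu|^2}{2\bar s}+\frac n2\Big(\frac s{\bar s}-1-\log\frac s{\bar s}\Big)\le\frac{|\mu|^2}{2\sigma_w^2}+\frac{n(s-\bar s)^2}{2\sigma_w^4}.$$

Since $S,\bar S\succeq\sigma_w^2I$, we have $|b|^2\le\|S\|/\sigma_w^2$ and $|\bar b|^2\le\|\bar S\|/\sigma_w^2$. Comparing the two minimization problems gives

$$|s-\bar s|\le\|S-\bar S\|\max(|b|^2,|\bar b|^2).$$

Let $S_-$ be the leading $k\times k$ block of $S$. The vector $S_-(a-\bar a)$ consists of the first $k$ entries of $(S-\bar S)\bar b$. Hence

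$$|a-\bar a|\le\sigma_w^{-2}\|S-\bar S\|\,|\bar b|.$$

Finally, (8) gives $\|[\zeta_0,\dots,\zeta_k]\|\le\|\mathsf E\|\,\|S\|^{1/2}$. These bounds and Cauchy–Schwarz prove (11). ∎

## Appendix B. Two Comparison Tools

**Relative entropy.** Fix $k$. For $0\le j\le k+1$, let $\mathcal G_j$ be generated by $\mathcal Y_k$ and $x_0,\dots,x_j$. Then $\mathcal G_0=\mathcal Y_k$, and $\mathcal F_j\subset\mathcal G_j$ for $j\le k$.

**Lemma 5.** Let $j\le k$, and let $X$ be a linear function of $(\nu_0,x_1,\dots,\nu_k,x_{k+1})$. Suppose that $X$ is $\mathcal N(0,\Sigma)$ given $\mathcal G_j$ under $\bar{\mathbb P}$. Put $\mathsf d=d_j+\dots+d_k$. Then, under the true law,

$$\mathbb E\big|\mathbb E[X\mid\mathcal G_j]\big|^2\le2\|\Sigma\|\mathsf d,\qquad \mathbb E(b^\top X)^2\le4\|\Sigma\|(1+\mathsf d)$$

for every $\mathcal G_j$-measurable unit vector $b$.

*Proof.* Order the variables as $\nu_0,x_1,\nu_1,\dots,\nu_k,x_{k+1}$. Under both laws, each $\nu_i$ is standard Gaussian given its predecessors. By the chain rule, the expected relative entropy of the two laws given $\mathcal F_j$ is $\mathsf d$. By the chain rule again, the expected relative entropy given the larger field $\mathcal G_j$ is at most $\mathsf d$.

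Apply to the conditional laws the entropy inequality [20]

$$\mathbb E_Q\varphi\le\mathrm{KL}(Q\,\|\,\bar Q)+\log\mathbb E_{\bar Q}\mathrm e^\varphi.$$

For the first claim, take $\varphi=t^\top X$ and optimize over $t$. For the second, take $\varphi=(b^\top X)^2/(4\|\Sigma\|)$, whose surrogate exponential moment is at most $\sqrt2$. Then take expectations. ∎

We will combine Lemma 5 with

$$n\big(J_k(\hat x^\circ)-J_k^*\big)=\mathbb E\big|\mathbb E[e_{k+1}\mid\mathcal Y_k]\big|^2,\qquad n\mathcal R_k\le\sup_b\mathbb E(b^\top e_{k+1})^2,\tag{B.1}$$

where $b$ ranges over $\mathcal Y_k$-measurable unit vectors. The identity is Pythagoras' theorem. For the inequality, write a competitor as $\hat x^\circ_{k+1}+tb$ and use $|e|^2-|e-tb|^2\le(b^\top e)^2$.

**Quadratic forms.** For a standard Gaussian vector $\mathsf g$, any square matrix $Q$ and $q\ge1$, the Hanson–Wright inequality [19] gives

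$$\|\mathsf g^\top Q\mathsf g-\operatorname{tr}Q\|_q\le c\big(\sqrt q\,\|Q\|_F+q\|Q\|\big).\tag{B.2}$$

If $G$ is a standard Gaussian matrix with $k+1$ columns and $q\ge k+1$, then

$$\big\|G^\top QG-(\operatorname{tr}Q)I\big\|_q\le c\big(\sqrt q\,\|Q\|_F+q\|Q\|\big).\tag{B.3}$$

To see this, apply (B.2) to $a^\top G^\top QGb$ for unit vectors $a,b$. The matrix of this quadratic form has the same two norms as $Q$. The spectral norm in (B.3) is at most twice the maximum over a pair of $1/4$-nets, each with at most $9^{k+1}$ points. In $L^q$, this maximum costs a factor of at most $81^{(k+1)/q}\le81$.

We also use that a standard Gaussian matrix with $O(n)$ rows and columns has norm $O(\sqrt n)$ in every fixed $L^q$ [19].

## Appendix C. Proof of Theorem 1

In this appendix, $X=O(t_n)$ means $\|X\|_q\le c_{k,q}t_n$ for every $q$. By Hölder's inequality, such bounds may be multiplied.

Let $\bar\ell$ be the Cholesky factor of $\bar S$. Construct a surrogate trajectory $\bar z$ from the same $\epsilon$ and $\nu$, using $\bar\xi_j=\sum_i\bar\ell_{ji}\epsilon_i$. Induction in (10) shows that $\|\bar S\|\le c_k$, and that each $\bar z_j$ is a linear function of $(\epsilon,\nu)$ with operator norm at most $c_k$. Hence, by (B.2),

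$$|\bar z_j|=O(\sqrt n),\qquad \bar z_i^\top Q\bar z_j-\mathbb E[\bar z_i^\top Q\bar z_j]=O(\sqrt n\,\|Q\|)\tag{C.1}$$

for every deterministic $Q$.

We prove by induction on $j$ that

$$|z_j-\bar z_j|=O(1),\qquad |r_j|=O(1),\qquad S_{ij}-\bar S_{ij}=O(n^{-1/2})\quad(i\le j).\tag{C.2}$$

Initially $z_0=\bar z_0$. Suppose that (C.2) holds before time $j$, and that its first bound holds at time $j$.

*The nonlinear remainder.* Put $\rho_j=h(Z^\top z_j/n)$, so that $r_j=YR^{-1}\rho_j$. If $h=0$, both vanish.

Otherwise, the entries of $Z^\top\bar z_j/n$ are centered Gaussians with variance at most $c_k/n$, and there are at most $Mn$ of them. The $\ell_4$ norm of this vector is therefore $O(n^{-1/4})$. Also, $|Z^\top(z_j-\bar z_j)/n|=O(n^{-1/2})$. Thus the $\ell_4$ norm of $Z^\top z_j/n$ is $O(n^{-1/4})$.

For $i\ge2$, the Euclidean norm of the entrywise $i$th power of a vector is at most the $i$th power of its $\ell_4$ norm. Hence $|\rho_j|=O(n^{-1/2})$. Since $\|Y\|\le M\sqrt n$ and $\|R^{-1}\|\le\sigma_w^{-2}$, we obtain $|r_j|=O(1)$.

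*The covariance.* Expand (2), using $|Z^\top z_i/n|=O(1)$ when $h\ne0$. This gives

$$\mathcal K(z_i,z_j)=z_i^\top Vz_j+h(z_i^\top z_j/n)+O(n^{-1/2}).$$

Replacing $z$ by $\bar z$ changes the right side by $O(n^{-1/2})$. By (C.1), so does replacing the two quadratic forms by their expectations. In view of (10), the last bound in (C.2) follows.

*The next state.* The Cholesky recursion uses finitely many sums, products, square roots of pivots and divisions by these roots. All pivots are at least $\sigma_w^2$. Therefore $\ell_{ji}-\bar\ell_{ji}=O(n^{-1/2})$, and

$$\xi_j-\bar\xi_j=r_j+\sum_{i\le j}(\ell_{ji}-\bar\ell_{ji})\epsilon_i=O(1).\tag{C.3}$$

Linearity of the nominal loop gives $|z_{j+1}-\bar z_{j+1}|=O(1)$. This completes the induction.

Lemma 2 now gives $d_j\le c_k$ for all $j\le k$. Moreover, $\|\Lambda^{-1}\|\le\|\Gamma^{-1}\|^2\|\bar S\|\le c_k$. Apply Lemma 5 with $j=0$ and $X=e_{k+1}$. Together with (B.1), it yields $\mathcal R_k\le c_k/n$.

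Finally, (13) and (C.3) show that $e_{k+1}$ differs from the coupled surrogate error $\bar e_{k+1}$ by $O(1)$. By (B.2), $|\bar e_{k+1}|^2=n\bar J_k+O(\sqrt n)$. The same expansion therefore holds for $|e_{k+1}|^2$. ∎

## Appendix D. Proofs of Lemmas 3 and 4

For $(k+1)\times(k+1)$ matrices $X$, define

$$\mathcal L(X)=\sum_{t,t'\ge1}\operatorname{tr}(H_t^\top VH_{t'})\,D^tX(D^{t'})^\top,$$

$$\mathcal U(X)=\sum_{t,t'\ge0}\operatorname{tr}(H_t'^\top VH'_{t'})\,D^tX(D^{t'})^\top.$$

The scalar coefficients are at most $c\lambda^{t+t'}$ in absolute value. Equations (10) and (15) give

$$\bar S=\sigma_w^2I+\mathcal U(I)+\mathcal L(\bar S).\tag{D.1}$$

We have $\mathcal L(X)=\sum_{a,b}T_{ab}XT_{ab}^\top$, where $T_{ab}=\sum_t(V^{1/2}H_t)_{ab}D^t$. Parseval's identity gives $\sum_{a,b}T_{ab}T_{ab}^\top\preceq\kappa^2I$. Thus $\mathcal L$ preserves positive semidefiniteness, and

$$\|\mathcal L(X)\|\le\kappa^2\|X\|.\tag{D.2}$$

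The same representation shows that $\mathcal U$ preserves positive semidefiniteness. Since $t,t'\ge1$ in $\mathcal L$, the matrix $\mathcal L(X)$ depends only on the leading $k\times k$ block of $X$. Equations (D.1) and (D.2) give $\|\bar S\|\le c$ for every $k$.

**Lemma 3.** Let $\mathsf N=[\nu_0,\dots,\nu_k]$. By Lemma 1, $G=[\mathsf E;\mathsf N]$ is a standard Gaussian matrix. For a linear plant $\xi=\zeta$, so (8) and (15) give

$$[z_0,\dots,z_k]=\sum_{t\ge1}H_t\,\mathsf E\,(D^t\ell)^\top+\sum_{t\ge0}H'_t\,\mathsf N\,(D^t)^\top.\tag{D.3}$$

Let $\delta$ be the sum, over $t,t'$, of the spectral norms of

$$\mathsf E^\top H_t^\top VH_{t'}\mathsf E-\operatorname{tr}(H_t^\top VH_{t'})I,\qquad 2\,\mathsf E^\top H_t^\top VH'_{t'}\mathsf N,$$

$$\mathsf N^\top H_t'^\top VH'_{t'}\mathsf N-\operatorname{tr}(H_t'^\top VH'_{t'})I.$$

Each has the form in (B.3), with $\|Q\|\le c\tau\lambda^{t+t'}/n$ and $\|Q\|_F\le c\sqrt n\,\|Q\|$. Therefore

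$$\|\delta\|_q\le c\tau\sqrt{q/n},\qquad k+1\le q\le n.\tag{D.4}$$

Let $\pi_i$ be the norm of the block of $S$ indexed by $0,\dots,i$, with $\pi_{-1}=0$. For $t\ge1$, we have $\|D^t\ell\|^2\le\pi_{k-1}$. Substituting (D.3) into (7) gives

$$S=\sigma_w^2I+\mathcal U(I)+\mathcal L(S)+\mathrm{Err},\qquad \|\mathrm{Err}\|\le\delta(1+\pi_{k-1}).\tag{D.5}$$

This bound is pathwise, so the dependence between $\ell$ and $G$ causes no difficulty.

The same calculation applies to each leading block, with the same $\delta$. Hence $\pi_i\le c+\delta+(\kappa^2+\delta)\pi_{i-1}$, and

$$\|S\|\le(c+\delta)\sum_{i=0}^k(\kappa^2+\delta)^i.$$

Take $q=16(k+1)$. When $(k+1)/n$ is below a sufficiently small constant, (D.4) gives $\|\delta\|_q\le(1-\lambda^2)/2$. Each summand above has at most $k+1$ factors, so Hölder's inequality yields

$$\|S\|_{16}\le(c+\|\delta\|_q)\sum_{i\ge0}(\kappa^2+\|\delta\|_q)^i\le c.$$

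Subtracting (D.1) from (D.5) and using (D.2) gives

$$\|S-\bar S\|\le\frac{\delta(1+\|S\|)}{1-\kappa^2}.$$

This proves the $L^8$ bound. The bound on $d_k$ follows from (11), $r_j=0$, and Hölder's inequality with exponents $4,2,4$. ∎

**Lemma 4.** We use the conjugation argument of [17]. For a block matrix $X$ indexed by time, let $X^\theta$ have blocks $\mathrm e^{\theta(i-j)}X_{ij}$. This is a similarity transformation. Call $X$ *local* if $\|X\|\le c$ and $\|X^\theta-X\|\le c|\theta|$ for $|\theta|\le1/c$, with $c$ independent of $n$ and $k$.

Sums, products, transposes and principal block submatrices of local matrices are local. By a Neumann series, so is the inverse of a local matrix whose inverse has norm at most $c$. A local matrix satisfies $\|X_{ij}\|\le c\,\mathrm e^{-|i-j|/c}$.

We have $D^\theta=\mathrm e^\theta D$, so $\Gamma$ and $\mathcal U(I)$ are local. Also $\mathcal L(X)^\theta=\mathcal L_\theta(X^\theta)$, where $\mathcal L_\theta$ has its coefficients multiplied by $\mathrm e^{\theta(t-t')}$. Their exponential decay gives $\|\mathcal L_\theta-\mathcal L\|\le c|\theta|$ for small $\theta$. By (D.1) and (D.2),

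$$\bar S^\theta=(\mathrm{Id}-\mathcal L_\theta)^{-1}\big(\sigma_w^2I+\mathcal U(I)^\theta\big).$$

Thus $\bar S$ is local. So are $\mathbf S^{-1}$ and $\Lambda$.

It remains to bound $\Lambda$ from below. Given any $\mathbf x$, choose $\boldsymbol\xi=\Gamma\mathbf x$, $v_j=-Cx_j$ for $j\le k$, and $\eta=0$. The nominal loop then has $y_j=0$ and $u_j=0$ for $j\le k$, and its state sequence is $\mathbf x$. By (15) and Assumption 2,

$$|\mathbf x|\le c(|\Gamma\mathbf x|+|\mathbf C\mathbf x|).$$

Since $\|\bar S\|\le c$, this gives $\Lambda\succeq I/c$. Every principal block submatrix of $\Lambda$ therefore has a local inverse. The matrices $\Lambda^{-1}\Gamma^\top\mathbf S^{-1}$ and $\Lambda^{-1}\mathbf C^\top$ are also local, so (13) gives (17). ∎

## Appendix E. Proof of Theorem 2

**Part (i).** Applying Lemma 5 once would use the entire relative entropy, for which Lemma 3 gives only $O(k^2)$. We instead reveal the states one at a time.

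Put $\chi_j=\bar{\mathbb E}[x_{k+1}\mid\mathcal G_j]$. Then $\chi_0=\hat x^\circ_{k+1}$ and $\chi_{k+1}=x_{k+1}$, so

$$e_{k+1}=\sum_{j=0}^kX_j,\qquad X_j=\chi_{j+1}-\chi_j.$$

Under $\bar{\mathbb P}$ and given $\mathcal G_j$, the covariance $\Sigma$ of $(x_{j+1},\dots,x_{k+1})$ is the inverse of a trailing block submatrix of $\Lambda$. Index its blocks by state time. The vector $X_j$ is conditionally centered Gaussian, with covariance

$$\Sigma_{k+1,j+1}\,\Sigma_{j+1,j+1}^{-1}\,\Sigma_{j+1,k+1}.$$

Since $\|\Sigma_{j+1,j+1}^{-1}\|\le\|\Lambda\|$, Lemma 4 bounds the norm of this covariance by $c\,\mathrm e^{-(k-j)/c}$.

Lemma 3 gives $d_j+\dots+d_k\le c\tau^2k(k-j+1)$. Since $\mathcal Y_k\subset\mathcal G_j$, conditional Jensen's inequality and Lemma 5 give

$$\big\|\mathbb E[e_{k+1}\mid\mathcal Y_k]\big\|_2\le\sum_{j=0}^k\Big(c\,\mathrm e^{-(k-j)/c}\,\tau^2k(k-j+1)\Big)^{1/2}\le c\tau\sqrt k.$$

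The second inequality of Lemma 5 similarly gives $\|b^\top e_{k+1}\|_2\le c\sqrt k$ for every $\mathcal Y_k$-measurable unit vector $b$. Now apply (B.1).

**Part (ii).** Substitute $\xi_j=\mathsf E\ell_j$ into (17), where $\ell_j^\top$ is row $j$ of $\ell$. Note that $\ell_i^\top\ell_j=S_{ij}$. Expanding the square gives

$$|e_{k+1}|^2=\sum_{i,j}\operatorname{tr}(\Phi_i^\top\Phi_j)S_{ij}+\sum_j\|\Phi'_j\|_F^2+\mathrm{Err}',\qquad |\mathrm{Err}'|\le(1+\|S\|)\delta'.$$

Here $\delta'$ is defined like $\delta$, with $\Phi_i^\top\Phi_j$, $\Phi_i^\top\Phi'_j$ and $\Phi_i'^\top\Phi'_j$ as the matrices of the quadratic forms. By (B.3) and the decay in (17), $\|\delta'\|_2\le c\sqrt{nk}$.

The surrogate mean square error is the same expression with $\bar S$ in place of $S$ and without $\mathrm{Err}'$. Moreover, $\sum_{i,j}|\operatorname{tr}(\Phi_i^\top\Phi_j)|\le cn$. Lemma 3 now proves the claim. The argument used only the form (17).

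**Part (iii).** We construct a statistic that correlates with the error of every affine observer. Let $\Delta=B-\tilde B$, and define

$$\psi_j=C^\top(y_{j+1}-C\tilde B\eta_j),\qquad \Psi=\sum_{j=0}^{k-1}\psi_j\eta_j^\top,\qquad b=\Psi\eta_k.$$

The vector $b$ is $\mathcal Y_k$-measurable.

Given $\Theta$, we have $y_{j+1}=CB\eta_j$ plus terms independent of $\eta_j$. Therefore

$$\mathbb E[\Psi\mid\Theta]=k\sigma_u^2C^\top C\Delta.$$

An affine observer equals $\hat B\eta_k$ plus an affine function of $y_0,\dots,y_k,\eta_0,\dots,\eta_{k-1}$. The matrix $\hat B$ is fixed given the data. The noise $\eta_k$ is independent of these other variables, and of $\Theta$, $x_k$ and $w_k$. Hence

$$\begin{aligned}\mathbb E\big[b^\top(x_{k+1}-\hat x_{k+1})\big]&=\sigma_u^2\,\mathbb E\operatorname{tr}\big(\Psi^\top(B-\hat B)\big)\\&=k\sigma_u^4\,\mathbb E\|C\Delta\|_F^2=k\sigma_u^4n\beta.\end{aligned}\tag{E.1}$$

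We used that the rows of $\Delta$ are independent and centered, with covariance $V_{uu}$.

By (D.3),

$$\|[\psi_0,\dots,\psi_{k-1}]\|\le c(1+\|S\|^{1/2})\|G\|.$$

By Lemma 3, the right side has $L^4$ norm at most $c\sqrt n$. Also, $\|[\eta_0,\dots,\eta_{k-1}]\|_F$ has $L^4$ norm at most $c\sqrt{kn}$. Consequently

$$\mathbb E|b|^2=\sigma_u^2\,\mathbb E\|\Psi\|_F^2\le ckn^2.$$

Pythagoras' theorem, Cauchy–Schwarz and (E.1) give

$$n\big(J_k(\hat x)-J_k^*\big)=\mathbb E\big|\mathbb E[x_{k+1}-\hat x_{k+1}\mid\mathcal Y_k]\big|^2\ge\frac{(k\sigma_u^4n\beta)^2}{ckn^2}\ge\frac{\beta^2k}{c}.$$

∎

## Appendix F. Proof of Theorem 3

Define $\mathcal L$ and $\mathcal U$ on bounded operators on $\ell^2(\mathbb Z)$, using the bilateral shift. The bound (D.2) still holds. The linear map

$$\mathcal A(X)=\sum_{i\ge0}\mathcal L^i\big(\sigma_w^2X+\mathcal U(X)\big)$$

preserves positive semidefiniteness.

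Let $\Pi_+$ and $\Pi_-$ be the projections onto nonnegative and negative times. By causality and (D.1), $\mathcal A(\Pi_+)$ is the matrix $\bar S$, extended by zero to negative times. The operator $\mathcal A(I)$ is shift invariant, with symbol $\phi$.

The stationary noise can therefore be written as $\xi+\xi'$ with independent terms. Here $\xi$ is the surrogate noise, and $\xi'$ has covariance $\mathcal A(\Pi_-)\otimes I_n$.

Multiply the $(i,j)$ entry of each operator by $\mathrm e^{\theta(i+j)}$, with $\theta>0$ a small constant. This multiplies the coefficients of $\mathcal L$ and $\mathcal U$ by $\mathrm e^{\theta(t+t')}$. The modified $\mathcal L$ remains a strict contraction, and the modified $\Pi_-$ has norm at most one. Hence

$$\mathcal A(\Pi_-)_{jj}\le c\,\mathrm e^{-2\theta j}.\tag{F.1}$$

*Lower bound.* Reveal $\xi'$ and $(\nu_j)_{j<0}$ to the stationary observer. After their contributions are subtracted, what remains is exactly the surrogate problem started at time zero. Thus $J_\infty\ge\bar J_k$.

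*Upper bound.* Apply the linear rule (12) to the stationary loop. By (13), its error is the surrogate error plus the independent term

$$\sum_{j=0}^k\Phi_j\xi'_j+\Phi_0\tilde Ax_0.$$

The stationary state satisfies $\mathbb E|x_0|^2\le cn$. By (17) and (F.1), the additional term has mean square at most $cn\,\mathrm e^{-k/c}$. Hence $J_\infty\le\bar J_k+c\,\mathrm e^{-k/c}$.

Combining these two bounds with Theorem 2(i) and (ii) completes the proof. ∎
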